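# When Is Grid Search Necessary? Coupled and Separate Oracles in Parameter-Free Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully parameter-free methods for stochastic convex optimization train one model for each guess of the distance to the optimum, and then choose among the models using noisy function values. The search multiplies the training cost by a logarithm. We show that whether this cost can be avoided depends on whether the value noise and the gradient noise come from one random function, even though no sample is ever used twice.

*(i)* If they do, we give a fully parameter-free method that attains the tuned, accelerated, Hölder-universal rate up to an **absolute constant**, plus the usual ensemble error and a lower-order term.

*(ii)* If the oracles are only assumed to be unbiased with bounded noise, the optimal overhead is $\Theta(\log\rho/\log T)$, where $T$ is the budget and $\rho$ is the multiplicative uncertainty in the distance. A grid of ratio $T^{1/4}$ attains it. The lower bound holds even if the ensemble error may be inflated by any fixed power of $T$.

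## 1. Introduction

Optimal methods for stochastic convex optimization need the initial distance $d_0$ to the optimum. With gradients alone, not knowing it has a price. If $d_0$ is known up to a factor $\rho$, the number of queries grows by $\Omega(\log\log\rho)$ (Carmon & Hinder, 2024), which is nearly attained (Carmon & Hinder, 2022). If the noise level is also unknown, the price is polynomial (Attia & Koren, 2024; Carmon & Hinder, 2024; Khaled & Jin, 2024).

Noisy function values remove the polynomial barrier (Attia & Koren, 2024). The strongest result we know in this model is GRASP (Zhao et al., 2026), a grid search that is accelerated, universal and fully parameter-free. It pays twice. Its effective budget is divided by $\log(d_0/d_\epsilon)$, where $d_\epsilon$ is the smallest radius tried, and its final selection adds an *ensemble error*. Once the ensemble error is accepted, is the logarithm still needed?

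Zhao et al. state one assumption for each oracle, and then interpret the two oracles as the value and the gradient of a single random function. We call such oracles *coupled*. Their proofs use this interpretation once, to rewrite an additive term. We show that it decides the question.

**Table 1.** Overhead $\Lambda$ means the tuned rate at budget $T/\Lambda$, at constant confidence. Upper bounds that use values also contain an ensemble error.

| Reference | Oracles | Prior knowledge | Overhead |
|---|---|---|---|
| Carmon & Hinder (2024) | gradients | range $\rho$, gradient bound | $\Omega(\log\log\rho)$ |
| Kreisler et al. (2024) | gradients | noise bound, lower bound on $d_0$ | polylogarithmic |
| Zhao et al. (2026, Theorem 4) | coupled | lower bound on the objective | $O(\log(d_0/d_\epsilon))$ |
| **Theorem 1** | coupled | none | $O(1)$ |
| **Theorems 2 and 3** | separate | range $\rho$ | $\Theta(\log\rho/\log T)$ |

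Our contributions are as follows.

- For coupled oracles, we remove every logarithm of $d_0$ and $T$ from both leading terms, and we need no lower bound on the objective.
- For separate oracles, we prove that a coarse grid search is optimal among all randomized algorithms.
- We prove an empirical Bernstein inequality that benefits from a coupling between two distributions although they are sampled independently.

Lawrence et al. (2025) avoid the double logarithm in *sample* complexity, using whole sample functions and an estimate of the Lipschitz constant. Kreisler et al. (2026) dispense with that estimate by clipping a model's output, and their query-efficient method retains logarithmic factors. We count individual oracle calls and assume no model structure.

**Organization.** Section 2 gives the setting and Section 3 the main ideas. Sections 4 and 5 treat coupled and separate oracles, and Section 6 concludes. The proofs are in the appendices.

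## 2. Preliminaries

**Notations.** The norm is Euclidean, and $\Pi$ is the projection onto the unit ball. The symbol $O(\cdot)$ hides absolute constants only. In particular, it hides no iterated logarithms.

### 2.1 Optimization Problem Setups

We minimize a convex $\ell:\mathbb R^d\to\mathbb R$ from the origin, with $T$ oracle calls and confidence level $\delta\in(0,1/2]$. Let $x^\star$ be a minimizer. Write $\mathrm{gap}(x)=\ell(x)-\ell(x^\star)$, $d_0=\|x^\star\|$ and $\bar d=\max\{d_0,d_\epsilon\}$, where $d_\epsilon>0$ is an arbitrary input.

We assume $\|\nabla\ell(x)-\nabla\ell(y)\|\le L_\nu\|x-y\|^\nu$ for some $\nu\in[0,1]$. For $\nu=0$, $\nabla\ell$ is a selection of subgradients with $\nabla\ell(x^\star)=0$. Each oracle call uses fresh randomness.

**Assumption 1.** The gradient oracle satisfies $\mathbb E g(x)=\nabla\ell(x)$ and $\|g(x)-\nabla\ell(x)\|\le\Delta(x)\le\Delta_\ell$ almost surely. We write $\Delta_D=\sup_{\|x\|\le D}\Delta(x)$.

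**Assumption 2.** The value oracle satisfies $\mathbb E\tilde\ell(x)=\ell(x)$, $|\tilde\ell(x)-\ell(x)|\le\sigma$ almost surely, and $\mathrm{Var}\,\tilde\ell(x)\le V_0+V_1\,\mathrm{gap}(x)$.

The variance condition is from Zhao et al. and always holds with $(V_0,V_1)=(\sigma^2,0)$. None of the problem parameters is known. Our benchmark is the rate available when $\bar d$ is known within a factor of two:

$$\mathcal R(T)=\frac{L_\nu\bar d^{1+\nu}}{T^{(1+3\nu)/2}}+\Delta_{2\bar d}\,\bar d\sqrt{\frac{\log(1/\delta)}T}.$$

### 2.2 Definition of Coupling

**Definition 1.** The oracles are *coupled* if there is a random differentiable function $h$ such that, for each $x$, $\tilde\ell(x)$ is distributed as $\ell(x)+h(x)$ and $g(x)$ as $\nabla\ell(x)+\nabla h(x)$. When only Assumptions 1 and 2 are imposed, we call the oracles *separate*.

The sample function $\ell+h$ need not be convex, and the algorithm never sees one sample at two points. We use coupling only through the following fact, obtained by integrating along a segment:

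$$|h(x)-h(y)|\le\Delta_D\|x-y\|\quad\text{almost surely, whenever }\|x\|,\|y\|\le D.\tag{1}$$

## 3. Our Framework

**Framework Overview.** We keep an incumbent $y$, a radius $r$ and a direction $z$ in the unit ball. Short trials search the ball of radius $r$ around $y$. Gradients update $z$, while value comparisons decide when to move $y$ and when to double $r$.

### 3.1 General Idea of Sharing the Direction

Suppose the segment from $y$ to $x^\star$ descends with average slope $\lambda$. By convexity, each of its initial pieces descends at least as steeply. Thus one comparator direction serves all radii below $d_0$, and a single regret bound pays for the unsuccessful trials at all these radii together. Grid search pays the regret once per radius.

To control the successful trials, we minimize $\ell+\lambda\|\cdot\|$ and decrease $\lambda$ geometrically. The previous stage then limits how much any trial can gain.

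Several ingredients are known. Learning direction and magnitude separately is due to Cutkosky & Orabona (2018). Exact values determine the scale in Chen et al. (2014) and Renegar (2016), and Lawrence et al. (2025) use a norm penalty to locate it. Our trials adapt the optimistic averaging of Kavis et al. (2019) and Cutkosky (2019), with a check in the spirit of Nesterov (2015).

### 3.2 Why Coupling Matters

The scheme needs comparisons that are either correct or visibly noisy, even at tiny radii. A separate oracle need not provide them. It can shift its answers by about $\sigma/T$ and restore unbiasedness through an event too rare to be observed. This conceals all progress at small radii.

For coupled oracles, (1) makes the concealed error shrink with the radius. The next lemma has the form of the empirical Bernstein inequality (Maurer & Pontil, 2009), with the range replaced by the coupling distance.

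**Lemma 1.** Let $X,Y$ be bounded and centered, and suppose they admit a coupling with $|X-Y|\le B$. Let $Z_1,\dots,Z_M$ be i.i.d. differences of *independent* copies of $X$ and $Y$. Let $\bar Z$ be their mean and $\hat s^2=\frac1M\sum_i(Z_i-\bar Z)^2$. If $u>0$ and $M\ge324u$, then with probability at least $1-6e^{-u}$,

$$|\bar Z|\le18\hat s\sqrt{u/M}+20Bu/M.$$

The proof is in Appendix C.

## 4. Parameter-Free Optimization with Coupled Oracles

Let $\gamma=10^{-6}$ and let $c>0$ be a small absolute constant. Define

$$K=\lceil\log_{6/5}(3T^2)\rceil,\qquad M_i=\Big\lceil\frac{cT}{i\log_2^2(2i/K)}\Big\rceil\quad(i\ge K),\qquad u(n)=\log\frac{2T}{n\delta}.$$

For the current $\lambda$, write $\Phi(x)=\ell(x)+\lambda\|x\|$ and $G(x)=g(x)+\lambda x/\|x\|$, with $0/0=0$.

**Algorithm 1 (RELAY).** Input: $T,\delta,d_\epsilon$.

1. Average $\lfloor T/4\rfloor$ calls of $g(0)$ into $\hat g^0$. If $\hat g^0=0$, return $0$. Set $y=0$, $r=d_\epsilon/2$ and $\mathcal S=\{0\}$.
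2. For stages $k=0,\dots,K$, set $\lambda=2\|\hat g^0\|(5/6)^k$, call $\mathrm{Run}(n)$ for $n=1,2,4,\dots$ until a run *completes*, and add $y$ to $\mathcal S$. Go to Step 3 early if the next call would bring the sum of all arguments $n$ above $T/20$.
3. Call $\tilde\ell$ at each point of $\mathcal S$ for $\lfloor T/(4K+8)\rfloor$ times. Return the point $x^{\rm out}$ with the smallest average.

**Procedure $\mathrm{Run}(n)$.** Changes to $y$ and $r$ persist after the run ends. Set $z=0$, $\eta=1/(\gamma\lambda n)$ and $\tau_0=n_{\rm flat}=n_{\rm rest}=0$. Repeat the following *trial*.

1. If $n_{\rm flat}\ge n$, *complete*. Otherwise set $i=K+\log_2(2r/d_\epsilon)$, $M=M_i$ and $\tau=\max\{M,\tau_0\}$. If $n_{\rm rest}+\tau>\gamma n$, *abort*.
2. Set $x_0=y$. For $t=1,\dots,\tau$, compute
$$m_t=G\Big(\frac{\tau x_{t-1}+y+rz}{\tau+1}\Big),\qquad w_t=\Pi(z-\eta m_t),\qquad x_t=\frac{\tau x_{t-1}+y+rw_t}{\tau+1},$$
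and draw two samples $g_t,g_t'$ of $G(x_t)$. Check that
$$\eta^2\|g_t-m_t\|^2\le\|w_t-z\|^2+\frac1n\quad\text{and}\quad\eta^2\|g_t-g_t'\|^2\le\frac1{n\,u(n)}.\tag{2}$$
If so, *accept* the step and set $z\leftarrow\Pi(z-\eta g_t)$. Otherwise the trial is *broken*: set $\tau_0=2\tau$ and go to Step 4.
3. Let $\bar x=\frac12x_\tau+\frac1{2\tau}\sum_{t=1}^\tau x_t$. Estimate $p=\Phi(y)-\Phi(\bar x)$ from $M$ independent samples of $\tilde\ell(y)-\tilde\ell(\bar x)+\lambda(\|y\|-\|\bar x\|)$, with mean $\hat p$ and standard deviation $\hat s$. Put $\hat\omega=18\hat s\sqrt{u(M)/M}$ and $a=\lambda r/256$. Take the first case that applies.
   - *Gain*, if $\hat p-\hat\omega\ge2a$: set $y=\bar x$, and then double $r$ if $\|y\|>6r$.
   - *Flat*, if $\hat p+\hat\omega\le3a$.
   - *Unclear*, otherwise: double $r$.
4. Add $\tau$ to $n_{\rm flat}$ if the trial was flat, and to $n_{\rm rest}$ otherwise.

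A trial costs at most $5\tau$ calls, and the trial lengths in a run sum to at most $2n$. Hence the algorithm makes at most $T$ calls. For the guarantee, let

$$N=K+\lceil\log_2(\bar d/d_\epsilon)\rceil,\qquad\beta=\frac{N\log_2^2(2N/K)\log(N/\delta)}T,\qquad\mathrm{Err}(\beta)=\sqrt{V_0\beta}+(\sigma+V_1)\beta.$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold, the oracles are coupled, and $\beta$ is at most a small absolute constant $\beta_0$. With probability at least $1-\delta$, Algorithm 1 ensures

$$\mathrm{gap}(x^{\rm out})=O\Big(\frac{L_\nu\bar d^{1+\nu}}{T^{(1+3\nu)/2}}+\Delta_{2\bar d}\,\bar d\sqrt{\frac{\log(1/\delta)}T}+\Delta_{2\bar d}\,\bar d\,\beta+\mathrm{Err}(\beta)\Big).$$

The proof is in Appendix A.

**Remark 1.** The second term absorbs the third once $T\ge N^2\log^6N\log(1/\delta)$, where $N=\Theta(\log(T\bar d/d_\epsilon))$. The bound is then $O(\mathcal R(T)+\mathrm{Err}(\beta))$. The term $\mathrm{Err}(\beta)$ is the ensemble error of Zhao et al. for $N$ candidates, up to doubly logarithmic factors that their notation omits.

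**Remark 2.** The proof also covers exact values ($\sigma=0$) together with any gradient oracle satisfying Assumption 1. Under the condition of Remark 1, the error is then $O(\mathcal R(T))$. So exact values remove the $\log\log\rho$ overhead of gradient-only methods, even when the noise level is unknown.

## 5. Parameter-Free Optimization with Separate Oracles

### 5.1 A Coarse Grid and Its Optimality

Suppose we know that $d_0\le\rho\,d_\epsilon$ with $\rho>1$, and let $J=\lceil4\log\rho/\log T\rceil$. For $j=0,\dots,J-1$, run Algorithm 1 with budget $\lfloor T/(2J)\rfloor$, confidence $\delta/2$ and radius input $d_\epsilon T^{j/4}$. Split the remaining calls equally among the outputs, and return the one with the smallest average value.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $J\le T^{1/4}$, $\log(1/\delta)\le T^{1/8}$, and $T$ exceeds an absolute constant. With probability at least $1-\delta$, this method ensures

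$$\mathrm{gap}(x^{\rm out})=O\Big(\mathcal R(T/J)+\sigma\sqrt{\frac{J\log T\,\log(\log T/\delta)}T}\Big).$$

No algorithm can reduce the overhead $J$ by more than a constant factor.

**Theorem 3.** There are absolute constants $c_1,T_0>0$ with the following property. Let $\alpha\ge1$, $T\ge T_0$, and let $2\le J\le T^{1/4}$ be an integer. For every randomized algorithm making $T$ calls, there are a convex Lipschitz objective with $1\le d_0\le3T^{(\alpha+2)J}$ and oracles satisfying Assumptions 1 and 2 such that, with probability at least $1/2$,

$$\mathrm{gap}(x^{\rm out})\ge c_1\sqrt J\,\frac{(L_0+\Delta_{2d_0})\,d_0}{\sqrt T}+T^\alpha\sigma.$$

The statement also holds with $\Delta_\ell$ in place of $\Delta_{2d_0}$ and $\sqrt{\log J}$ in place of $\sqrt J$.

Both proofs are in Appendix B. For fixed $\alpha$, Theorem 3 has $J=\Theta(\log\rho/\log T)$, which matches Theorem 2.

### 5.2 Discussions of Our Results

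**The separation.** Fix $\alpha$ and $\delta$, and take $d_\epsilon=1$. On the range of distances in Theorem 3, Theorem 1 gives error $O(\mathcal R(T))+\sigma$ for coupled oracles and large $T$. Theorem 3 excludes such a bound for separate oracles as $J$ grows. This remains true when the benchmark uses the global noise bound $\Delta_\ell$.

**Comparison with Zhao et al. (2026).** Theorem 1 keeps their local noise level $\Delta_{2\bar d}$. It removes the factors $\log^{(1+3\nu)/2}(\bar d/d_\epsilon)$ and $\log^{1/2}(\bar d/d_\epsilon)$, the smoothness floor $L_\epsilon$, and the need for a lower bound on the objective. Without that lower bound, their universal method has a worst-case ensemble error of order $T^{-1/4}$.

**Limitations.** Our ensemble error still contains $\sqrt N$. If $\sqrt{V_0}$ is as large as $\Delta_{2\bar d}\bar d$, it hides the improvement in the gradient-noise term. Under interpolation ($V_0=0$) it is of order $1/T$ up to logarithms. Our constants are large, and we make no empirical claims.

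## 6. Conclusion

With coupled oracles, training effort can be shared across radii at constant overhead. With separate oracles, a grid search of polynomial ratio is optimal. Our hard instances are nonsmooth and high-dimensional, so it remains open whether the separation holds for smooth objectives alone. It is also open whether the logarithms in the ensemble error can be removed while the overhead stays constant.

## References

- Attia, A. and Koren, T. How free is parameter-free stochastic optimization? *ICML*, 2024.
- Carmon, Y. and Hinder, O. Making SGD parameter-free. *COLT*, 2022.
- Carmon, Y. and Hinder, O. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- Chen, Y., Lan, G., Ouyang, Y., and Zhang, W. Fast bundle-level type methods for unconstrained and ball-constrained convex optimization. arXiv:1412.2128, 2014.
- Cutkosky, A. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
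- Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- Duchi, J., Jordan, M., and Wainwright, M. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- Gerchinovitz, S., Ménard, P., and Stoltz, G. Fano's inequality for random variables. *Statistical Science*, 2020.
- Kavis, A., Levy, K. Y., Bach, F., and Cevher, V. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.
- Khaled, A. and Jin, C. Tuning-free stochastic optimization. *ICML*, 2024.
- Kreisler, I., Ivgi, M., Hinder, O., and Carmon, Y. Accelerated parameter-free stochastic optimization. *COLT*, 2024.
- Kreisler, I., Carmon, Y., and Hinder, O. Clipping the price of adaptivity at the tail. arXiv:2606.22669, 2026.
- Lawrence, J., Kalinsky, A., Bradfield, H., Carmon, Y., and Hinder, O. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.
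- Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- Nesterov, Y. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 2015.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Renegar, J. "Efficient" subgradient methods for general convex optimization. arXiv:1605.08712, 2016.
- Zhao, Y., Yan, Y.-H., Attia, A., Koren, T., Zhang, L., and Zhao, P. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.

## A. Omitted Details for Section 4

Write $\Delta=\Delta_{2\bar d}$. Let $\Gamma=\Delta$ for coupled oracles and $\Gamma=4\sigma/d_\epsilon$ for separate ones. Consider two points of norm at most $2\bar d$ at distance at most $r$, where $r\ge d_\epsilon/2$. In either case, their value errors admit a coupling within $\Gamma r$. The following proposition gives Theorem 1 and Remark 2.

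**Proposition 4.** Under Assumptions 1 and 2, if $\beta\le\beta_0$, then with probability at least $1-\delta$ Algorithm 1 has error $O(\mathcal R(T)+(\Delta+\Gamma)\bar d\beta+\mathrm{Err}(\beta))$.

We fix $c$ first, and then take $\beta_0$ small and $C_0$ large. Put

$$\varepsilon=C_0\big(\mathcal R(T)+(\Delta+\Gamma)\bar d\beta+\mathrm{Err}(\beta)\big),\qquad\lambda^\star=\varepsilon/\bar d,\qquad\bar u=u(M_N).$$

We have $\bar u\ge1$ and $\bar u/M_N=O(\beta)$, so $M_N\ge324\bar u$.

### A.1 The Invariant and the Good Event

We show that, as long as $\lambda\ge\lambda^\star$,

$$\|y\|\le6r,\qquad2r\le\bar d,\qquad\Phi(y)\le\ell(x)+\tfrac32\lambda\max\{\|x\|,2r\}\quad\text{for all }x.\tag{I}$$

The invariant implies

$$\mathrm{gap}(y)+\lambda\|y\|\le\tfrac32\lambda\bar d,\qquad\qquad\Phi(y)-\Phi(x)\le4\lambda r\quad\text{if }\|x\|\le7r.\tag{3}$$

Call a trial *regular* if $\lambda\ge\lambda^\star$ and (I) has held up to its start. Its queries lie within $r$ of $y$, so by (3) they have norm at most $2\bar d$. Its index satisfies $i\le N$. We use three events. Facts 1–3 are stated in Appendix C.

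**(E0)** $\|\hat g^0-\nabla\ell(0)\|\le\lambda^\star/2$.

By Fact 2, this fails with probability at most $\delta/4$.

**(E1)** Every comparison in a regular trial satisfies

$$|\hat p-p|\le\hat\omega+a,\qquad\hat\omega^2=O\big(\beta V_0+\beta V_1(\mathrm{gap}(y)+\mathrm{gap}(\bar x))+\sigma^2\beta^2\big).$$

The first bound is Lemma 1, since $20\Gamma r\bar u/M_N\le a$. The second follows from $\hat s^2\le\frac1M\sum_i Z_i^2\le2\mathbb EZ_1^2+4\sigma^2u(M)/M$, by Fact 1. Given the past, a comparison violates these bounds with probability at most $7e^{-u(M)}$.

**(E2)** Let $\zeta_t=g_t-\nabla\Phi(x_t)$. In every run, the partial sums of $(\zeta_t,\langle\zeta_t,w_t\rangle)$ over the accepted steps of regular trials have norm at most $12/\eta$.

To verify (E2), put $u=u(n)$. A run that contains a regular trial has $\gamma n\ge M_N$. Hence $u\le\bar u$ and $\eta\Delta\bar u\le\Delta\bar u/(\lambda M_N)\le1$. The lengths of broken trials at least double, so at most $\log_2(2T/M_N)\le2\bar u$ steps are rejected.

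With the rejected steps included, the partial sums form a martingale. Its increments have norm at most $\sqrt2\Delta$, and their conditional second moments are at most those of $g_t-g_t'$. By (2) and Fact 1, these moments sum to at most

$$2\Big(\frac2{\eta^2u}+8\Delta^2\bar u\Big)+8\Delta^2u\le\frac{28}{\eta^2u}.$$

Fact 2 then bounds the martingale by $9/\eta$. Removing the rejected steps costs at most $3/\eta$. The conditional failure probability for the run is at most $3e^{-u(n)}$.

The arguments $n$ sum to at most $T/20$, and the comparison sizes $M$ sum to at most $T/10$. Since $e^{-u(n)}=n\delta/(2T)$, events (E1) and (E2) fail with total probability at most $\delta/2$.

From now on, assume (E0)–(E2). If $\|\nabla\ell(0)\|\le\lambda^\star$, then $\mathrm{gap}(0)\le\varepsilon$, and only the final selection remains to be analyzed. Otherwise the first value $\lambda_0$ of $\lambda$ satisfies

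$$\lambda^\star<\|\nabla\ell(0)\|\le\lambda_0\le3\|\nabla\ell(0)\|\le3L_\nu\bar d^\nu\le3T^2\lambda^\star,\tag{4}$$

and (I) holds initially by convexity.

### A.2 Preserving the Invariant

**Lemma 2.** A regular trial preserves (I). For each pair $(\lambda,r)$, at most $1024$ regular trials are gains.

*Proof.* By (E1), a gain has $p\ge a$. Thus $\Phi(y)$ never increases within a stage, which preserves the third part of (I). All gains at radius $r$ produce points of norm at most $7r$. By (3), their total decrease is at most $4\lambda r=1024a$, which gives the count. The doubling rule restores $\|y\|\le6r$.

It remains to show that $r$ doubles only when $r\le\bar d/4$. After a gain, this follows from $6r<\|y\|\le\frac32\bar d$.

Suppose an unclear trial has $r>\bar d/4$. Then $\hat\omega>a/2>\lambda\bar d/2048$. Also $\hat p>3a-\hat\omega$, so $p\ge-2\hat\omega$. By (3), both $\mathrm{gap}(y)$ and $\mathrm{gap}(\bar x)$ are $O(\hat\omega)$. Solving the second inequality in (E1) gives $\hat\omega=O(\mathrm{Err}(\beta))=O(\varepsilon/C_0)$. For large $C_0$, this contradicts $\hat\omega>\varepsilon/2048$. ∎

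**Lemma 3.** If a run consisting of regular trials completes, its final state $(y_e,r_e)$ satisfies

$$\Phi(y_e)\le\ell(x)+\tfrac54\lambda\max\{\|x\|,2r_e\}\quad\text{for all }x.$$

Consequently, (I) still holds after $\lambda$ is multiplied by $5/6$.

*Proof.* Suppose the inequality fails at $x$, and put $D=\max\{\|x\|,2r_e\}$. Then $\Phi(y)-\Phi(x)>\lambda D/4$ throughout the run. For a trial with state $(y,r)$, define

$$w^\circ=\frac{x-y}{4D},\qquad x^\circ=y+rw^\circ.$$

We have $\|w^\circ\|\le1$, and convexity gives $\Phi(x^\circ)\le\Phi(y)-\lambda r/16$. By Lemma 2, $y$ travels at most $2048r_e$ during the run. Hence $w^\circ$ travels at most $256$.

We bound $S=\sum\langle\nabla\Phi(x_t),w_t-w^\circ\rangle$ from both sides, where the sum is over all accepted steps of the run.

*Lower bound.* The update gives $r(w_t-w^\circ)=\tau(x_t-x_{t-1})+(x_t-x^\circ)$. For a trial with $s\le\tau$ accepted steps, convexity yields

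$$r\sum_{t\le s}\langle\nabla\Phi(x_t),w_t-w^\circ\rangle\ge\tau\big(\Phi(x_s)-\Phi(y)\big)+\sum_{t\le s}\big(\Phi(x_t)-\Phi(x^\circ)\big).$$

By (3), the right side is always at least $-8\lambda r\tau$. A flat trial has $s=\tau$ and $p\le4a=\lambda r/64$. By Jensen's inequality, its right side is at least

$$\tau\big(-2p+\Phi(y)-\Phi(x^\circ)\big)\ge\lambda r\tau/32.$$

At completion, $n_{\rm flat}\ge n$ and $n_{\rm rest}\le\gamma n$. Therefore $S\ge(1/32-8\gamma)\lambda n$.

*Upper bound.* Let $z^+=\Pi(z-\eta g_t)$. The two projections and Young's inequality give

$$\begin{aligned}
2\eta\langle g_t,z^+-w^\circ\rangle&\le\|z-w^\circ\|^2-\|z^+-w^\circ\|^2-\|z^+-z\|^2,\\
2\eta\langle m_t,w_t-z^+\rangle&\le\|z^+-z\|^2-\|w_t-z^+\|^2-\|w_t-z\|^2,\\
2\eta\langle g_t-m_t,w_t-z^+\rangle&\le\eta^2\|g_t-m_t\|^2+\|w_t-z^+\|^2.
\end{aligned}$$

Adding these and using (2),

$$2\eta\langle g_t,w_t-w^\circ\rangle\le\|z-w^\circ\|^2-\|z^+-w^\circ\|^2+1/n.$$

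The vector $z$ is carried between trials, so these terms telescope over the whole run. Each move of $w^\circ$ costs at most four times its length. Thus

$$\sum\langle g_t,w_t-w^\circ\rangle\le\frac{1+4\cdot256+2}{2\eta}\le\frac{514}\eta.$$

Summation by parts and (E2) give $|\sum\langle\zeta_t,w_t-w^\circ\rangle|\le(2+256)\cdot12/\eta$, for every choice of $x$. Hence $S\le3610\gamma\lambda n$, which contradicts the lower bound. ∎

### A.3 The Budget

**Lemma 4.** Every stage with $\lambda\ge\lambda^\star$ finishes within the budget.

*Proof.* By Lemmas 2 and 3, all trials in these stages are regular. Write $\lambda=q\lambda^\star$ and $\kappa=\gamma/5000$. Consider a run with

$$n\ge n_\lambda=\max\{64/\gamma^2,\ cT/\sqrt q\}.$$

We have $u(n)\le\log(2\sqrt q/(c\delta))$. The definition of $\varepsilon$ gives

$$\frac{\Delta^2}{\lambda^2}\le\frac T{C_0^2q^2\log(1/\delta)},\qquad\frac{L_\nu\bar d^\nu}\lambda\le\frac{T^{(1+3\nu)/2}}{C_0q}.$$

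For large $C_0$, it follows that

$$n\ge\frac{64\Delta^2u(n)}{\gamma^2\lambda^2},\qquad n^{(1+3\nu)/2}\ge\frac{2L_\nu\bar d^\nu}{\gamma\kappa\lambda}.$$

In particular, the second check in (2) always passes. Next,

$$\|g_t-m_t\|\le2\Delta+2\lambda+L_\nu(r\|w_t-z\|/\tau)^\nu.$$

If $\tau\ge\kappa nr/\bar d$, the preceding bounds on $n$ give

$$\eta^2\|g_t-m_t\|^2\le\frac1{2n}+\Big(\frac1{2n}\Big)^{1-\nu}\|w_t-z\|^{2\nu}\le\frac1n+\|w_t-z\|^2.$$

So only trials with $\tau<\kappa nr/\bar d$ can break. Their lengths sum to at most $\kappa n$, and at all times $\tau\le M_i+2\kappa nr/\bar d$.

Let $\mu_k$ be the sum of $M_i$ over the indices visited in stage $k$. At each radius, at most $1025$ trials are gains or unclear, and the radii sum to at most $\bar d$. Counting also the pending trial, we obtain

$$n_{\rm rest}+\tau\le1026(\mu_k+2\kappa n)+\kappa n\le1026\mu_k+\gamma n/2.$$

Thus every aborted run has $n<\max\{n_\lambda,2052\mu_k/\gamma\}$. The arguments in stage $k$, including a call that the budget might refuse, therefore sum to $O(cT/\sqrt q+\mu_k)$. The implied constant does not depend on $c$.

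The values $q\ge1$ form a geometric sequence. Moreover, since $\sum_{i\ge K}1/(i\log_2^2(2i/K))\le2$ and $M_N\ge2$,

$$\sum_k\mu_k\le(K+1)M_K+\sum_{i=K}^NM_i\le8cT.$$

The total is $O(cT)$, which is at most $T/20$ for small $c$. ∎

*Proof of Proposition 4.* By (4) and the choice of $K$, some stage has $\lambda^\star\le\lambda\le\frac65\lambda^\star$. It finishes by Lemma 4, and Lemma 3 shows that its output has gap at most $\frac32\varepsilon$. So in all cases $\mathcal S$ contains a point with gap at most $\frac32\varepsilon$. Apply Fact 3 with confidence $\delta/4$, and note that $K\log(K/\delta)/T\le\beta$. The failure probabilities sum to at most $\delta$. ∎

## B. Omitted Details for Section 5

### B.1 Proof of Theorem 2

One copy has a radius input $d'$ with $d'\le\bar d\le T^{1/4}d'$ and $\max\{d_0,d'\}=\bar d$. For this copy, $N=\Theta(K)=\Theta(\log T)$. For large $T$,

$$\beta=\Theta\big(J\log T\log(\log T/\delta)/T\big)\le T^{-1/2}.$$

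Hence $\Gamma\bar d\beta\le4\sigma T^{1/4}\beta\le4\sigma\sqrt\beta$ and $\Delta_{2\bar d}\bar d\beta=O(\mathcal R(T/J))$. Apply Proposition 4 with $(V_0,V_1)=(\sigma^2,0)$. By Fact 3, the final selection costs a constant factor and a further $O(\sigma\sqrt\beta)$. ∎

### B.2 Proof of Theorem 3

The construction uses rare outcomes, as in Attia & Koren (2024), and a biased coin that hides the scale, as in Carmon & Hinder (2024). To withstand value queries, we also hide one direction at every scale. Only one of these directions matters, and the budget suffices to learn only a small fraction of them. Notation is local to this subsection.

**The objectives.** Let $m=\lceil10^5T/J\rceil$, $b_i=T^{(\alpha+2)i}$ and $e_i=8Jb_i$. Write $x=(s,z_1,\dots,z_J)\in\mathbb R\times(\mathbb R^m)^J$. Draw independent uniform unit vectors $v_1,\dots,v_J\in\mathbb R^m$. Define

$$P_i(x)=\tfrac14\|z_i\|-\langle v_i,z_i\rangle+6\sum_{k<i}\|z_k\|+\frac{J+i}{8J}\|x\|-b_i,\qquad H=\max_iP_i,$$

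$$\ell_j(x)=\max\Big\{H(x)-s,\ \max_{i\ge j}P_i(x)-e_j\Big\},\qquad1\le j<J.$$

Each $\ell_j$ is convex and $9\sqrt J$-Lipschitz, so we may take $L_0=18\sqrt J\le\sqrt m$.

Say that $x$ *finds* $v_k$ if $\langle v_k,z_k\rangle>\frac14\|z_k\|$. Comparing terms gives two properties.

- **(a)** If $x$ does not find $v_k$, then $P_k-P_i>\|x\|/(8J)-b_k$ for all $i<k$. In particular, $P_k>P_i$ when $\|x\|\ge e_k$.
- **(b)** If $i\ge2$ and $b_i\ge20\|x\|$, then $P_i-P_{i-1}\le9\|x\|-b_i/2<0$.

Let $i(x)$ be the least index attaining $H(x)$, and let $\mathbf e$ be the unit vector of the coordinate $s$. Suppose $x$ does not find $v_j$. By (a), $s>e_j$ implies $i(x)\ge j$. Therefore

$$\ell_j(x)=H(x)-\min\{s,e_j\},\qquad\nabla P_{i(x)}(x)-\mathbf 1[s\le e_j]\,\mathbf e\in\partial\ell_j(x),\tag{5}$$

where norms are given the subgradient $0$ at the origin. At such points, also $\ell_j(x)\ge-b_j-e_j$.

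**The optimum.** Take $s=R=b_{j+1}/7$ and $z_j=Rv_j$, with the other blocks zero. Then $P_i\le\frac38R$ for $i<j$, and $P_i\le-\frac38R$ for $i\ge j$. So $\inf\ell_j\le-\frac3{56}b_{j+1}$. For large $T$ and all $x$,

$$\ell_j(x)\ge\tfrac19(8P_j+P_{j+1})-e_j\ge\|x\|/24-b_{j+1}/8,\qquad\ell_j(x)\ge-\|x\|-b_j-e_j.$$

Thus a minimizer exists, $1\le d_0\le3b_{j+1}$, and

$$\mathrm{gap}(x)\ge b_{j+1}/20\quad\text{unless }x\text{ finds }v_j.\tag{6}$$

**The oracles.** At points that find $v_j$, both oracles are exact. For the other points, put $\pi=1/(100T)$, $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$.

The value oracle returns $\ell_j(x)+\psi\min\{s_+,e_j\}$. Here $\psi=1$ with probability $1-\pi$, and $\psi=-(1-\pi)/\pi$ otherwise. It is unbiased, with $\sigma=e_j/\pi$. By (5), its typical answer is $H(x)+s_-$, which does not depend on $j$.

For gradients, draw a uniform unit vector $\theta\in\mathbb R^m$. In the manner of Duchi et al. (2018), put

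$$\hat v_i=\mathrm{sign}(\langle v_i,\theta\rangle)\,\theta/\mathbb E|\theta_1|.$$

Then $\mathbb E\hat v_i=v_i$ and $\|\hat v_i\|\le2\sqrt m$. The oracle returns $\nabla P_{i(x)}(x)$, with $v_{i(x)}$ replaced by $\hat v_{i(x)}$, minus $\chi\mathbf e$. To define $\chi$, let $\chi_\mu$ be an independent coin with values $\pm\sqrt m$ and mean $\mu$.

- If $s\le e_j$, set $\chi=\chi_1$.
- On $W_j=\{s>e_j,\ \|x\|\le6b_{j+1}\}$, set $\chi=\chi_0$.
- Elsewhere, set $\chi=\chi_1$ with probability $1-\pi$, and $\chi=-(1-\pi)/\pi$ otherwise.

This oracle is unbiased by (5), and its noise is bounded. The third case occurs only outside the ball of radius $2d_0$, so $\Delta_{2d_0}\le3\sqrt m$. Consequently,

$$\sqrt{J/T}\,(L_0+\Delta_{2d_0})\,d_0=O(b_{j+1}),\qquad T^\alpha\sigma=800Jb_{j+1}/T\le b_{j+1}/40.$$

Treat the output as a last, unanswered query. Let $A_j$ be the event that some query finds $v_j$. By (6), it suffices to show that the probability of $A_j$ on instance $j$ is at most $1/2$, on average over $j$ and $v_1,\dots,v_J$.

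**Reference experiments.** Under $\mathbb P_0$, every value query is answered by $H(x)+s_-$, and every gradient query is answered by the formula above with $\chi=\chi_1$. The experiment $\mathbb P_j$ differs only in using $\chi_0$ on $W_j$. These are joint laws of the hidden vectors, the algorithm's randomness and the transcript.

Instance $j$ agrees with $\mathbb P_j$ until a query finds $v_j$ or a rare outcome occurs. So on instance $j$, the event $A_j$ has probability at most $\mathbb P_j(A_j)+0.01$.

**Lemma 5.** $\sum_j\mathbb P_0(A_j)\le4000T/m+0.01$.

*Proof.* We simulate $\mathbb P_0$ while accessing the hidden vectors through inner products. An index $i$ is *closed* while fewer than $m/1000$ inner products with $v_i$ have been taken. After the query that reaches this number, $i$ is *open* and $v_i$ is revealed to the simulator.

Given a query $x$, let $k$ be the largest closed index with $e_k\le\|x\|$, and let $k'$ be the smallest index with $e_{k'}>\|x\|$. Either may be absent. For $i\in\{k,k'\}$, the simulator takes $\langle v_i,z_i\rangle$ and $\langle v_i,\theta\rangle$. It then answers as if only $k$, $k'$ and the open indices were present.

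Indices above $k'$ cannot attain $H(x)$, by (b). Indices below $k$ cannot attain it unless $x$ finds $v_k$, by (a). All remaining indices are open. So the simulation is exact until a query finds a vector whose index is closed.

We bound the probability of this event in the simulation. Fix a query and an index $i$, and let $U$ be the span of the vectors tested against $v_i$ so far. While $i$ is closed, $\dim U<m/1000$. By rotation invariance, the coordinates of $v_i$ along adaptively chosen orthonormal directions are distributed as the first coordinates of a uniform unit vector. Thus the probability that $i$ is closed and the projection of $v_i$ on $U$ has norm above $1/8$ is $e^{-\Omega(m)}$.

Given the history, the remaining component of $v_i$ has a uniform direction in $U^\perp$. Its inner product with $z_i$ exceeds $\|z_i\|/8$ with probability $e^{-\Omega(m)}$. Finding $v_i$ requires one of these two events. Since $m\ge T^{3/4}$, a union bound over queries and indices gives probability at most $0.01/J$.

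Outside this event, only vectors with open indices are found. At most $4T$ inner products are taken, so at most $4000T/m$ indices become open. ∎

**Local noise.** The sets $W_j$ are disjoint, since $e_{j+1}>6b_{j+1}$. Let $n_j$ count the gradient queries in $W_j$, so that $\sum_jn_j\le T$. Since $\mathrm{KL}(\chi_1\|\chi_0)\le1/m$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\mathbb E_0n_j/m$. Lemma 5 and the inequalities of Pinsker and Jensen yield

$$\frac1{J-1}\sum_j\mathbb P_j(A_j)\le\frac{0.04J+0.01}{J-1}+\sqrt{\frac T{2m(J-1)}}\le0.1.$$

This proves the first claim.

**Global noise.** Take $m=\lceil10^5T/\log J\rceil$ and $W_j=\{s>e_j\}$ instead. The third case of the gradient oracle disappears, so $\Delta_\ell\le3\sqrt m$ and $\sqrt{\log J/T}\,(L_0+\Delta_\ell)d_0=O(b_{j+1})$.

Lemma 5 still applies. It shows that the average $\bar q$ of $\mathbb P_0(A_j)$ is at most $(0.04\log J+0.01)/(J-1)\le0.06/\sqrt J$. Also $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le T/m$. Fano's inequality for arbitrary events (Gerchinovitz et al., 2020) gives

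$$\frac1{J-1}\sum_j\mathbb P_j(A_j)\le\frac{\log2+\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)}{\log(1/\bar q)}\le\frac14.$$

This proves the second claim. ∎

## C. Supporting Lemmas

**Fact 1 (Multiplicative Chernoff bounds).** Let $Y_t\in[0,b]$ be adapted, with conditional means $\mu_t$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-u}$:

$$\sum_{s\le t}Y_s\le2\sum_{s\le t}\mu_s+bu,\qquad\sum_{s\le t}\mu_s\le2\sum_{s\le t}Y_s+2bu.$$

Both follow from Ville's inequality, since the conditional means of $e^{Y_t/b}$ and $e^{-Y_t/b}$ are at most $e^{2\mu_t/b}$ and $e^{-\mu_t/(2b)}$.

**Fact 2 (Pinelis, 1994, Theorem 3.4, applied to a stopped martingale).** Let $U_t$ be a Euclidean martingale with $U_0=0$ and increments of norm at most $b$. Fix $v,u>0$. With probability at least $1-2e^{-u}$, we have $\|U_t\|\le\sqrt{2vu}+\frac23bu$ at every $t$ up to which the conditional second moments of the increments sum to at most $v$.

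**Fact 3 (Zhao et al., 2026, Lemma 1).** Under Assumption 2, sample each of $n$ candidates $M$ times and select the one with the smallest average. With probability at least $1-\delta$, its gap is at most three times the smallest gap plus $O(\mathrm{Err}(\log(2n/\delta)/M))$.

**Proof of Lemma 1.** Let $(X,Y)$ and $(X',Y')$ be independent copies of the coupling. Define

$$Z=X-Y',\qquad Z'=X'-Y,\qquad S=\frac{Z-Z'}2,\qquad E=\frac{Z+Z'}2.$$

Then $Z=S+E$ has the law of $Z_1$. Swapping the two copies exchanges $Z$ and $Z'$. Hence $S$ is symmetric, and $Z'$ has the law of $Z$. The variable $E$ is centered and satisfies

$$|E|\le\min\{B,\max\{|Z|,|Z'|\}\}.$$

Thus $\mathbb EE^2\le2q$, where $q=\mathbb E\min\{Z^2,B^2\}$.

Take $M$ independent copies of this construction, and let $Q=\sum_iZ_i^2$. By Fact 1, except with probability $2e^{-u}$,

$$Mq\le2Q+2B^2u,\qquad\sum_iE_i^2\le4Mq+B^2u\le8Q+9B^2u.$$

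It follows that $\sum_iS_i^2\le2Q+2\sum_iE_i^2\le18(Q+B^2u)$.

Apply Hoeffding's inequality to the signs of the $S_i$ given their magnitudes, and Bernstein's inequality to the $E_i$. Except with a further probability $4e^{-u}$,

$$\Big|\sum_iS_i\Big|\le\sqrt{2u\sum_iS_i^2}\le6\sqrt{uQ}+6Bu,\qquad\Big|\sum_iE_i\Big|\le\sqrt{4uMq}+Bu\le3\sqrt{uQ}+4Bu.$$

Since $\sqrt{Q/M}\le\hat s+|\bar Z|$, we obtain

$$|\bar Z|\le9\sqrt{u/M}\,(\hat s+|\bar Z|)+10Bu/M.$$

Finally, $9\sqrt{u/M}\le1/2$, and rearranging proves the lemma. ∎
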